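# A Few Bits to Lead By: The Memory Needed to Learn the Quantal Stackelberg Equilibrium of a Linear Markov Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of the quantal Stackelberg equilibrium (QSE) in a $d$-dimensional linear Markov game with a farsighted follower. The leader's equilibrium policy is Markov. We ask how much memory she needs within an episode to match its value with regret independent of the number of states. Over $T$ episodes, the answer is a public register with $\Theta(d\log T)$ values.

With $K$ values, we give a model-free algorithm with regret $\tilde O(\sqrt T+T2^{-K/(6d)})$, where the hidden factor does not depend on the numbers of states and actions. Conversely, every algorithm has regret $\Omega(d^{-4}T2^{-120K/d})$ in some game of horizon two, even if both reward functions are known. Thus no fixed amount of memory suffices, although the benchmark uses none. The main tool is a compression lemma: behind a transition kernel of rank $d$, any Markov policy can be matched up to error $\epsilon$ by a lottery over $O(d\log(1/\epsilon))$ greedy rules.

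## 1 Introduction

Linear function approximation lets the cost of reinforcement learning (RL) depend on a feature dimension $d$ rather than on the number of states. Chen, Wang and Yang (2023) brought it to leader-follower Markov games. In their model the leader commits to a Markov policy, the follower answers with an entropy-regularized best response, and the leader sees his actions but not his rewards. Her best commitment and his response form the QSE.

For a myopic follower, their regret bound is free of the number of states $|\mathcal S|$. For a farsighted follower, they estimate the whole model and pay for its log covering number. In a linear Markov game with an unknown kernel, this quantity grows linearly in $|\mathcal S|$.

We show that this cost is unavoidable for a Markov leader. A farsighted follower is moved by what he will receive tomorrow. A Markov leader can base tomorrow's reward only on tomorrow's state, so she must know what that state reveals about the action that produced it. The features describe where a state leads. They need not describe where it came from, and that information may have to be learned state by state.

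A leader with memory could avoid this inference by taking notes. The previous state and actions, however, range over an arbitrarily large set. This raises our question:

> *How much must the leader remember in order to learn to do as well as the best leader who remembers nothing?*

There are three challenges. **(a)** The QSE policy depends on the kernel in a way that cannot be learned, so it needs a substitute that depends only on the features. **(b)** The substitute must reproduce the follower's incentives after every state and action with few memory values, whereas a uniform grid of promises has polynomially many points. **(c)** The follower plans with the true kernel, so his reward must be inferred without the kernel that appears in his likelihood.

**Our Contributions.** We give the leader a public register with $K$ values and prove three results.

(i) First, we construct a policy class with $K=O(d\log(1/\epsilon))$ and log-cardinality $\tilde O(Hd^2)$, where $H$ is the horizon. It contains a policy within $O((1+\eta)H^4\epsilon)$ of the QSE value for every game with the given features, where $\eta$ is the follower's rationality (Theorem 4.3).

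(ii) Second, we give a model-free algorithm that competes with any finite class of such policies (Theorem 5.1). Together with (i), it has $\tilde O(\sqrt T)$ regret once $K\ge 3d\log_2T$ (Theorem 5.2).

(iii) Third, we show that this memory size is optimal up to an absolute constant factor (Theorem 6.2). For Markov leaders we also prove a lower bound of order $\min\{T,\sqrt{|\mathcal S|T}\}$ in dimension two (Theorem 6.1).

## 2 Related Works

**Learning the QSE.** The closest work is Chen et al. (2023). We use their model and their performance difference lemma, and we follow their plan of splitting the response error into first- and second-order parts. Zhang (2026) obtains the minimax leading term $dH^{3/2}\sqrt T$ in linear games, even with unknown rationality. That work treats myopic followers, as does Zhong et al. (2023) for exact best responses.

**Commitment with Memory.** Recursive contracts summarize the past by a promised utility (Spear and Srivastava, 1987) or by a Lagrange multiplier (Marcet and Marimon, 2019). Our register stores such a multiplier. Bernasconi et al. (2023) show that Markov signaling to a farsighted receiver is suboptimal and NP-hard to optimize, and they compute history-dependent schemes on a grid of promises. Gan et al. (2023) learn history-dependent commitments in tabular models with $T^{2/3}$ regret. In those works memory improves the value or the running time. Here it is needed for statistical reasons, and we determine its size. The dependence of optimal rewards on what an outcome reveals about an action goes back to Holmström (1979).

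**RL with Linear Function Approximation.** We use the uniform regression bound of Jin et al. (2020) and global optimism in the style of Zanette et al. (2020). Confining exponential factors to a lower-order term is familiar from logistic bandits (Faury et al., 2020). Hiding a random subset of a large state space was used for offline RL lower bounds by Foster et al. (2022).

## 3 Preliminaries

**Notations.** The letters $C,c$ denote positive absolute constants. The symbol $\lesssim$ hides such constants and logarithmic factors, none of which involves the numbers of states or actions. Inequalities between functions are pointwise. We write $D_{\rm H}^2(p,q)=1-\sum_b\sqrt{p(b)q(b)}$.

### 3.1 Leader-Follower Markov Game with a Register

The game has a finite state space $\mathcal S$, finite action spaces $\mathcal A$ (leader) and $\mathcal B$ (follower), horizon $H$ and initial law $\rho_0$. Write $x=(s,a,b)\in\mathcal X=\mathcal S\times\mathcal A\times\mathcal B$. At step $h$ the leader receives $u_h(x)\in[0,1]$, the follower receives $r_h(x)\in[0,1]$, and the next state has law $P_h(\cdot\mid x)$.

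**Definition 3.1 ($K$-policy).** A register holds a value $m_h\in[K]$ seen by both players, with $m_1=1$. Put $y_h=(s_h,m_h)$. After the follower plays $b_h$, a $K$-policy $\pi$ draws $(a_h,m_{h+1})\sim\pi_h(\cdot\mid y_h,b_h)$.

The register affects neither rewards nor transitions. The $1$-policies are the Markov policies of Chen et al. (2023), which assign to each state a *prescription* $\alpha:\mathcal B\to\Delta(\mathcal A)$.

**Follower's Quantal Response.** The follower has rationality $\eta>0$ and discount factor $\gamma\in(0,1]$. For $Q$ on $\mathcal X\times[K]$ and $V$ on $\mathcal S\times[K]$, write

$$(\pi_hQ)(y,b)=\sum_{a,m'}\pi_h(a,m'\mid y,b)\,Q(s,a,b,m'),\qquad (P_hV)(x,m')=\sum_{s'}P_h(s'\mid x)V(s',m').$$

Given $\pi$, any functions $Q_h,U_h$ on $\mathcal X\times[K]$ *induce*

$$V_h(y)=\frac1\eta\log\frac{\sum_b e^{\eta(\pi_hQ_h)(y,b)}}{|\mathcal B|},\qquad \nu_h(b\mid y)\propto e^{\eta(\pi_hQ_h)(y,b)},\qquad W_h(y)=\sum_b\nu_h(b\mid y)(\pi_hU_h)(y,b).\tag{3.1}$$

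The true values and the response $\nu^\pi$ are defined by (3.1) together with

$$Q_h^\pi=r_h+\gamma P_hV^\pi_{h+1},\qquad U_h^\pi=u_h+P_hW_{h+1}^\pi,\qquad V^\pi_{H+1}=W^\pi_{H+1}=0.$$

The division by $|\mathcal B|$ leaves the response unchanged. It ensures that $Q_h^\pi$ and $V_h^\pi$ lie in $[0,L_h]$, where $L_h=\sum_{k=0}^{H-h}\gamma^k$. Put $L=L_1$.

The softmax in (3.1) is $2\eta$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence two pairs $(Q,U)$ and $(Q',U')$ with $0\le U,U'\le H$ induce functions satisfying

$$|V-V'|\le\|Q-Q'\|_\infty,\qquad W'-W\le\max(U'-U)+2\eta H\|Q-Q'\|_\infty.\tag{3.2}$$

**Quantal Stackelberg Equilibrium.** Let $J(\pi)=\mathbb E_{s\sim\rho_0}W_1^\pi(s,1)$. The QSE policy $\pi^*$ maximizes $J$ over all *Markov* policies.

### 3.2 Information Structure and Performance Metric

**Definition 3.2 (Linear Markov game).** There are features $\phi_h:\mathcal X\to\mathbb R^d$ such that the space $\mathcal E_h=\{\langle\phi_h,w\rangle:w\in\mathbb R^d\}$ contains $u_h$, $r_h$, and $P_hf$ for every $f:\mathcal S\to\mathbb R$.

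By John's theorem, we may choose coordinates in which $\|\phi_h(x)\|_2\le1$ and each $f\in\mathcal E_h$ has a coefficient vector of norm at most $\sqrt d\|f\|_\infty$. Write $r_h^\theta=\langle\phi_h,\theta_h\rangle$, and fix $\theta^*$ with $r=r^{\theta^*}$ and $\|\theta_h^*\|_2\le\sqrt d$.

The leader knows $\phi,\rho_0,\eta,\gamma$. In episode $t$ she announces a $K$-policy $\pi^t$ and observes the states, actions, register values and her own rewards. Her regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\pi^*)-J(\pi^t)\big).$$

The limit $K$ applies to the announced policies. The learning algorithm may store all past episodes.

## 4 Compressing the QSE

For functions $Q,U$ on $\mathcal X$, let $\mathsf V(s,\alpha;Q)$ and $\mathsf W(s,\alpha;Q,U)$ be the values in (3.1) when the prescription $\alpha$ is used at $s$. The *greedy rule with multiplier $\lambda$* chooses $\alpha$ to maximize $\mathsf W+\lambda\mathsf V$. For linear $Q$ and $U$, it depends on a state only through its features.

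### 4.1 Few Multipliers Suffice

The first lemma is a packing bound. It limits how often a decreasing sequence in a $d$-dimensional space can halve at some point.

**Lemma 4.1 (Halving).** Let $\mathcal E$ be a space of functions on $\mathcal X$ of dimension at most $d$. Let $F_0\ge F_1\ge\dots\ge F_J\ge0$ lie in $\mathcal E$, with $F_0\le M$, and let $\zeta>0$. Then at most $d\log_2(1+M/\zeta)$ indices $j$ satisfy $F_{j-1}(x)>2F_j(x)+\zeta$ for some $x$.

For an integer $n\ge1$, define the grid $\mathcal G_n=\{j/n:j\in\mathbb Z,\ |j|\le n^2\}$ and the size $K_n=\lfloor 6d\log_2(2n)\rfloor$.

**Lemma 4.2 (Compression).** Let $\mathcal E$ be as above, and let $P$ be a kernel from $\mathcal X$ to $\mathcal S$ with $Pf\in\mathcal E$ for all $f$. For each $s$, let $\mathcal Y(s)\subset[0,H]^2$ be compact and let $(v^\circ(s),w^\circ(s))\in\mathcal Y(s)$ be arbitrary. Let $(v^\lambda(s),w^\lambda(s))$ maximize $w+\lambda v$ over $\mathcal Y(s)$. Then there is a set $\mathcal T\subset\mathcal G_n$ with $|\mathcal T|\le K_n$ such that, for every $x$,

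$$\max_{p\in\Delta(\mathcal T)}\Big\{\sum_\lambda p_\lambda P(w^\lambda-w^\circ)(x)-n\Big|\sum_\lambda p_\lambda P(v^\lambda-v^\circ)(x)\Big|\Big\}\ge-\frac{4H}n.\tag{4.1}$$

*Proof.* Both lemmas are proved in Appendix A.1.

So after any $x$, a lottery over $\mathcal T$ gives the follower almost the same continuation value as the given selection, and gives the leader almost as much or more. The same logarithmically small set $\mathcal T$ serves every $x$.

### 4.2 A Universal Policy Class

Let $\mathcal N_h$ be an $(H/n^2)$-net of $\{f\in\mathcal E_h:0\le f\le H\}$ in the supremum norm, contained in that set and of size at most $(1+2n^2)^d$. A policy in the class $\Pi_n$ is specified, for each $h$ and each $m\in[K_n]$, by multipliers $\lambda_{h,m}\in\mathcal G_n$ and functions $\hat Q_h,\hat U_h,\hat v_h^\circ,\hat v_{h,m},\hat w_{h,m}\in\mathcal N_h$. It has two rules, with ties broken in a fixed way.

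- **Acting.** At $(s,m)$, use the greedy rule for $(\hat Q_h,\hat U_h)$ with multiplier $\lambda_{h,m}$.
- **Writing.** After $x$, draw the next register value from a law $p\in\Delta([K_n])$ that maximizes
$$\sum_mp_m\hat w_{h,m}(x)-n\Big|\sum_mp_m\hat v_{h,m}(x)-\hat v^\circ_h(x)\Big|.\tag{4.2}$$

The class depends on the game only through quantities known to the leader.

**Theorem 4.3 (Approximation).** We have $\log|\Pi_n|\le CHd^2\log^2(2n)$. In every linear Markov game with the given features, some $\pi\in\Pi_n$ satisfies

$$J(\pi)\ge J(\pi^*)-C(1+\eta)H^4/n.$$

*Proof.* See Appendix A.2.

## 5 Online Learning with Memory

### 5.1 Learning over a Finite Policy Class

Fix a finite class $\Pi$ of $K$-policies and $\delta\in(0,1)$. For large enough absolute constants $C_1,C_2$, set

$$d_\Pi=d^2+Kd+\log|\Pi|,\qquad \iota=\log\frac{4d_\Pi HT(1+\eta)}{\delta},$$

$$\beta_1=C_1H^2d_\Pi\iota,\qquad\beta_2=C_2(1+\eta)^2dH^2\beta_1\iota.$$

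**Environment Uncertainty.** With $\Lambda_h^t=I+\sum_{i<t}\phi_h(x_h^i)\phi_h(x_h^i)^\top$, define

$$\hat P_h^tf=\phi_h^\top(\Lambda_h^t)^{-1}\sum_{i<t}\phi_h(x_h^i)f(s_{h+1}^i),\qquad \Gamma_h^t=\sqrt{\beta_1}\,\|\phi_h\|_{(\Lambda_h^t)^{-1}}.$$

Let $\hat u_h^t$ be the same regression applied to the leader's rewards. The operator $\hat P_h^t$ acts separately for each register value.

**Behavior Uncertainty.** Let $\Theta$ be the product over $h$ of smallest Euclidean $T^{-1/2}$-nets within the sets $\{\theta_h:\|\theta_h\|_2\le\sqrt d,\ 0\le r_h^\theta\le1\}$. Then $\log|\Theta|\le CdH\iota$. For each $\theta\in\Theta$, predict the response to $\pi^t$ by the backward recursion

$$\underline Q_h^{t,\theta}=\mathrm{clip}_{[0,L_h]}\big(r_h^\theta+\gamma\hat P_h^t\underline V_{h+1}^{t,\theta}-\Gamma_h^t\big),\tag{5.1}$$

where $\underline V^{t,\theta}$ and $\underline\nu^{t,\theta}$ are induced under $\pi^t$. All values at step $H+1$ are zero. The confidence set is

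$$\mathcal C^t=\Big\{\theta\in\Theta:\mathcal L_h^t(\theta)\le\min_\Theta\mathcal L_h^t+\beta_2\ \ \forall h\Big\},\qquad\mathcal L_h^t(\theta)=-\sum_{i<t}\log\underline\nu_h^{i,\theta}(b_h^i\mid y_h^i).\tag{5.2}$$

The sign of the penalty in (5.1) matters. Overestimating an action that the follower rarely takes can ruin the prediction, while underestimating it costs little. This keeps $\beta_2$ polynomial in $\eta$.

**Algorithm 1 (Maximum likelihood with optimistic planning).** For $t=1,\dots,T$:

1. Form $\mathcal C^t$ by (5.2).
2. Consider all $\pi\in\Pi$, $\theta\in\mathcal C^t$ and functions $0\le\tilde Q_h\le L_h$, $0\le\tilde U_h\le H$ with $\tilde Q_h(\cdot,m),\tilde U_h(\cdot,m)\in\mathcal E_h$ for all $m$. With $\tilde V,\tilde W$ induced under $\pi$, maximize $\mathbb E_{\rho_0}\tilde W_1(s,1)$ subject to
$$|\tilde Q_h-r_h^\theta-\gamma\hat P_h^t\tilde V_{h+1}|\le\Gamma_h^t,\qquad|\tilde U_h-\hat u_h^t-\hat P_h^t\tilde W_{h+1}|\le\Gamma_h^t\qquad\forall h.$$
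3. Announce the maximizing policy $\pi^t$, or any policy in $\Pi$ if the program is infeasible. Compute (5.1), then observe the episode.

**Theorem 5.1 (Regret against a finite class).** With probability at least $1-\delta$, Algorithm 1 satisfies

$$\sum_{t=1}^T\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi^t)\Big)\lesssim(1+\eta L)^2dH^{11/2}\sqrt{d_\Pi T}+e^{9\eta L}d^2H^{11}d_\Pi.$$

*Proof.* See Appendix B.2.

### 5.2 Regret against the QSE

**Theorem 5.2 (Regret with $K$ register values).** For every $K\ge1$, there is an algorithm announcing $K$-policies such that, in every linear Markov game, with probability at least $1-\delta$,

$$\mathrm{Reg}(T)\lesssim(1+\eta L)^2d^2H^6\sqrt T+e^{9\eta L}d^4H^{12}+(1+\eta)H^4\,T\,2^{-K/(6d)}.$$

*Proof.* See Appendix B.3.

As in Chen et al. (2023), the exponential in $\eta$ multiplies only a term polylogarithmic in $T$. Unlike their farsighted bound, this one involves no covering number of kernels and needs no linear constraint identifying the follower's reward. We have not optimized the powers of $d$ and $H$, and we do not claim computational efficiency.

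## 6 Lower Bounds

Put $\tau=\min\{1,\eta\gamma\}$. In this section $H=2$, each player has two actions, and the leader knows both reward functions.

**Theorem 6.1 (Markov leaders).** For every $M,T\ge1$ and every algorithm announcing Markov policies, there is a linear Markov game with $d=2$ and $2M$ states in which

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\tau}{60}\min\{T,\sqrt{MT}\}.$$

*Proof.* See Appendix C.1.

In those games one bit of memory is enough to beat the QSE. The next theorem shows that no fixed number of bits is enough in general.

**Theorem 6.2 (Leaders with memory).** Let $d\ge4$, $K,T\ge1$ and $\delta\in(0,1)$. For every algorithm announcing $K$-policies, there is a linear Markov game of dimension $d$ in which, with probability at least $1-\delta$,

$$J(\pi^*)-J(\pi^t)\ge c\,\tau\,d^{-4}\,2^{-120K/d}\qquad\text{for all }t\le T.$$

*Proof.* See Appendix C.2.

The construction has about $2K$ initial situations, and in each the leader should pay a different price for the follower's cooperation. The next state indicates whether to pay, but only to someone who knows the kernel. Geometric weights let two feature dimensions serve a block of $k$ situations, at the cost of shrinking the stakes by $2^{-O(k)}$.

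Appending steps with zero rewards extends the theorem to all $H\ge2$. Together with Theorem 5.2, this answers our question.

**Corollary 6.3 (Memory threshold).** Fix $d\ge4$, $H\ge2$, $\eta>0$ and $\gamma\in(0,1]$.

(i) If $K\ge3d\log_2T$, regret $\tilde O(\sqrt T)$ is achievable uniformly over all linear Markov games.

(ii) If $K\le(d/1200)\log_2T$, every algorithm has regret $\Omega(T^{0.9})$ in some such game.

Both statements hold with high probability. Hence the register needs $\log_2d+\log_2\log_2T+O(1)$ bits, and this many suffice.

## 7 Conclusion

Against a farsighted follower, linear structure does not make the QSE policy learnable independently of the number of states. It does make the QSE value attainable, and the register required for this has $\Theta(d\log T)$ values. Our upper and lower bounds leave open the constant in the exponent $K/d$. We also do not know whether the same memory size can be achieved in polynomial time.

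## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bernasconi, M., Castiglioni, M., Marchesi, A. and Mutti, M. (2023). Persuading farsighted receivers in MDPs: the power of honesty. arXiv:2306.12221.
- Beygelzimer, A., Langford, J., Li, L., Reyzin, L. and Schapire, R. (2011). Contextual bandit algorithms with supervised learning guarantees. *AISTATS*.
- Chen, S., Wang, M. and Yang, Z. (2023). Actions speak what you want: provably sample-efficient reinforcement learning of the quantal Stackelberg equilibrium from strategic feedbacks. arXiv:2307.14085.
- Faury, L., Abeille, M., Calauzènes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*.
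- Gan, J., Majumdar, R., Mandal, D. and Radanovic, G. (2023). Stochastic principal-agent problems: efficient computation and learning. arXiv:2306.03832.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Holmström, B. (1979). Moral hazard and observability. *Bell Journal of Economics* 10.
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*; arXiv:1907.05388.
- Marcet, A. and Marimon, R. (2019). Recursive contracts. *Econometrica* 87.
- Spear, S. and Srivastava, S. (1987). On repeated moral hazard with discounting. *Review of Economic Studies* 54.
- Zanette, A., Lazaric, A., Kochenderfer, M. and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.
- Zhang, W. (2026). Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: minimax regret and adaptation. arXiv:2612.04752.
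- Zhong, H., Yang, Z., Wang, Z. and Jordan, M. (2023). Can reinforcement learning find Stackelberg-Nash equilibria in general-sum Markov games with myopically rational followers? *JMLR* 24; arXiv:2112.13521.

## A Proofs for Section 4

### A.1 Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Let $B_j=\{f\in\mathcal E:|f|\le F_j+\zeta\}$ and $p=F_{j-1}-F_j\ge0$. The sets $B_j$, $B_j+p$ and $B_j-p$ all lie in $B_{j-1}$.

Suppose $F_{j-1}(x)>2F_j(x)+\zeta$, that is, $p(x)>F_j(x)+\zeta$. Then every member of $B_j+p$ is positive at $x$, and every member of $B_j-p$ is negative at $x$. These two translates are disjoint, so $\mathrm{vol}(B_{j-1})\ge2\,\mathrm{vol}(B_j)$.

In the supremum norm, $B_J$ contains the ball of radius $\zeta$, and $B_0$ lies in the ball of radius $M+\zeta$. Their volume ratio is therefore at most $(1+M/\zeta)^d$. ∎

**Proof of Lemma 4.2.**

**Step 1. Two Monotone Families.** For $\lambda\in\mathcal G_n$, define functions of $s$ by

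$$g_\lambda=(w^\lambda-w^\circ)+\lambda(v^\lambda-v^\circ),\qquad \underline g_\lambda=\min_{\lambda'\in\mathcal G_n,\ \lambda'\le\lambda}g_{\lambda'},\qquad k_\lambda=(v^\circ-v^\lambda)_+.$$

Optimality of $(v^\lambda,w^\lambda)$ gives $0\le g_\lambda\le2nH$ and

$$g_\lambda\ge g_\mu+(\lambda-\mu)(v^\mu-v^\circ).\tag{A.1}$$

Adding (A.1) to the same inequality with $\lambda$ and $\mu$ exchanged shows that $v^\lambda$ is nondecreasing in $\lambda$. Hence $\underline g_\lambda$ and $k_\lambda$ are both nonnegative and nonincreasing. We claim that

$$\underline g_\lambda-\underline g_\mu\ge(\mu-\lambda)k_\mu\qquad\text{for }\lambda\le\mu.\tag{A.2}$$

Where $k_\mu=0$, this is monotonicity. Elsewhere, (A.1) gives $g_{\lambda'}\ge g_\mu+(\mu-\lambda')k_\mu\ge\underline g_\mu+(\mu-\lambda)k_\mu$ for every $\lambda'\le\lambda$, which proves the claim.

**Step 2. Selecting the Multipliers.** Put $G_\lambda=P\underline g_\lambda$, $N_\lambda=Pk_\lambda$ and $\zeta=H/n^2$. Keep the point $-n$ and scan $\mathcal G_n$ upward. With $\lambda$ the last point kept, keep $\mu$ if one of

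$$G_\lambda\le2G_\mu+\zeta,\qquad N_\lambda\le2N_\mu+\zeta\tag{A.3}$$

fails at some $x$. Let $\mathcal T$ be the set of kept points. Applying Lemma 4.1 to each family along $\mathcal T$ gives

$$|\mathcal T|\le1+2d\log_2(1+2n^3)\le6d\log_2(2n).$$

**Step 3. Duality.** Take $\mu\in\mathcal G_n$ and let $\lambda$ be the largest kept point with $\lambda\le\mu$. Then (A.3) holds. Combining it with (A.2),

$$\begin{aligned}P(w^\lambda-w^\circ)+\mu P(v^\lambda-v^\circ)&\ge G_\lambda-(\mu-\lambda)N_\lambda\\&\ge G_\lambda-2(G_\lambda-G_\mu)-2n\zeta\\&\ge-(2n+1)\zeta\ge-3H/n.\end{aligned}$$

Rounding an arbitrary $\mu\in[-n,n]$ to the grid costs at most $H/n$ more. For fixed $x$, apply the minimax theorem to $p\in\Delta(\mathcal T)$ and $\mu\in[-n,n]$. The result is (4.1). ∎

### A.2 Proof of Theorem 4.3

Each step uses $2K_n+3$ net points and $K_n$ grid points, which gives the bound on $\log|\Pi_n|$. Put $\epsilon=H/n$.

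**Step 1. Choice of Parameters.** The functions $Q_h^*,U_h^*$ of the Markov policy $\pi^*$ lie in $\mathcal E_h$ and take values in $[0,H]$. Let $\hat Q_h,\hat U_h$ be their nearest net points. Let $\mathcal Y_h(s)$ be the compact set of pairs

$$\big(\mathsf V(s,\alpha;\hat Q_h),\ \mathsf W(s,\alpha;\hat Q_h,\hat U_h)\big)$$

as $\alpha$ ranges over prescriptions. Let $(v_h^\circ(s),w_h^\circ(s))$ be the pair for $\alpha=\pi_h^*(s)$.

For $h\ge2$, let $(\lambda_{h,m})_m$ list the set $\mathcal T$ that Lemma 4.2 gives for $P_{h-1}$, with repetitions if necessary. Put $\lambda_{1,1}=0$. Write $(v_{h,m},w_{h,m})$ for the pair chosen by the greedy rule with multiplier $\lambda_{h,m}$.

For $h<H$, let $\hat v_h^\circ,\hat v_{h,m},\hat w_{h,m}$ be the net points nearest to $P_hv^\circ_{h+1},P_hv_{h+1,m},P_hw_{h+1,m}$. Choose the remaining parameters arbitrarily. This defines $\pi\in\Pi_n$.

**Step 2. The Writing Rule.** Up to a term independent of $p$, the objectives in (4.1) and (4.2) differ by at most $(2n+1)H/n^2\le3\epsilon$. The law $p(x)$ used by $\pi$ therefore achieves at least $-10\epsilon$ in (4.1). Since the first sum there is at most $H$,

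$$\sum_mp_m(x)P_h(w_{h+1,m}-w^\circ_{h+1})(x)\ge-10\epsilon,\qquad\Big|\sum_mp_m(x)P_h(v_{h+1,m}-v^\circ_{h+1})(x)\Big|\le11\epsilon.\tag{A.4}$$

**Step 3. Error Propagation.** Let $\bar Q_h(x)=\sum_mp_m(x)Q_h^\pi(x,m)$, and define $\bar U_h$ likewise. Then $V_h^\pi(s,m)$ and $W_h^\pi(s,m)$ are the values $\mathsf V,\mathsf W$ of the prescription used at $(s,m)$, evaluated with $(\bar Q_h,\bar U_h)$.

Put $e_h=\|\bar Q_h-\hat Q_h\|_\infty$ and $e_h'=\max(\hat U_h-\bar U_h)$. Both are at most $\epsilon$ for $h=H$. For $h<H$, make four comparisons:

- the values of $\pi$ at step $h+1$ with $(v_{h+1,m},w_{h+1,m})$, by (3.2);
- their mixture with $(v^\circ_{h+1},w^\circ_{h+1})$, by (A.4);
- this pair with $(V^*_{h+1},W^*_{h+1})$, by (3.2);
- $(Q_h^*,U_h^*)$ with $(\hat Q_h,\hat U_h)$, by the choice of net points.

They give

$$e_h\le e_{h+1}+11\epsilon+\epsilon+\epsilon,\qquad e_h'\le(e'_{h+1}+2\eta He_{h+1})+10\epsilon+(1+2\eta H)\epsilon+\epsilon.$$

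So $e_1\le13H\epsilon$ and $e_1'\le C(1+\eta)H^3\epsilon$. Finally, $w_{1,1}\ge w_1^\circ$ because $\lambda_{1,1}=0$. Using (3.2) twice more,

$$J(\pi^*)-J(\pi)\le(1+2\eta H)\epsilon+e_1'+2\eta He_1\le C(1+\eta)H^3\epsilon.\qquad∎$$

## B Proofs for Section 5

### B.1 The Quantal Response Error

Fix a $K$-policy $\pi$, a parameter $\theta\in\Theta$ and arbitrary functions $\tilde Q_h:\mathcal X\times[K]\to[0,L_h]$. Let $\tilde V,\tilde\nu$ be induced by them, and put $\xi_h=\tilde Q_h-r_h^\theta-\gamma P_h\tilde V_{h+1}$. Note that $|\xi_h|\le L$.

All functions below are evaluated along the true trajectory of $(\pi,\nu^\pi)$. Write $\mathbb E_h=\mathbb E[\cdot\mid y_h]$ and $\mathbb E_h'=\mathbb E[\cdot\mid y_h,b_h]$. Define

$$F_h=\sum_{l\ge h}\gamma^{l-h}(r_l^\theta-r_l),\qquad Z_h=(\mathbb E_h'-\mathbb E_h)F_h,\qquad\mathcal Z=\sum_h\mathbb EZ_h^2,\qquad\mathcal R=\sum_h\mathbb E\xi_h^2.$$

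**Lemma B.1 (Response error).** We have

$$\eta^2\mathcal Z\le CH^2\Big((1+\eta L)^2\sum_h\mathbb ED_{\rm H}^2(\nu_h^\pi,\tilde\nu_h)+\eta^2\mathcal R\Big),\tag{B.1}$$

$$\sum_h\mathbb E\|\tilde\nu_h-\nu_h^\pi\|_1\le C\Big(\eta\sqrt{H\mathcal Z}+\eta\sqrt{H^3\mathcal R}+H^2e^{8\eta L}\eta^2(\mathcal Z+\mathcal R)\Big).\tag{B.2}$$

*Proof.* Let $\ell_h=\log(\tilde\nu_h/\nu_h^\pi)(b_h\mid y_h)$ and $\Delta_h=\tilde V_h-V_h^\pi$. By (3.1), $|\ell_h|\le2\eta L$ and

$$\ell_h=\eta\,\mathbb E_h'\big[r_h^\theta-r_h+\xi_h+\gamma\Delta_{h+1}\big]-\eta\Delta_h.\tag{B.3}$$

Let $k_h=-\mathbb E_h\ell_h\ge0$, which is a KL divergence. Put $N_h=\sum_{l\ge h}\gamma^{l-h}k_l$ and $\Xi_h=\sum_{l\ge h}\gamma^{l-h}\xi_l$. Applying $\mathbb E_h$ to (B.3) and iterating gives $\eta\Delta_h=\mathbb E_h[\eta F_h+\eta\Xi_h+N_h]$. Substituting back,

$$\ell_h=\eta Z_h+\eta(\mathbb E_h'-\mathbb E_h)\Xi_h+\gamma\mathbb E_h'N_{h+1}-\mathbb E_hN_h.\tag{B.4}$$

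*Proof of (B.1).* The operators $\mathbb E_h$, $\mathbb E_h'$ and $\mathbb E_h'-\mathbb E_h$ are orthogonal projections in $L^2$. So (B.4) gives

$$\eta\|Z_h\|_2\le\sum_l\big(3\|\ell_l\|_2+\eta\|\xi_l\|_2\big).$$

Moreover, $D_{\rm H}^2(\nu_l^\pi,\tilde\nu_l)=\frac12\mathbb E_l(e^{\ell_l/2}-1)^2$ and $|e^z-1|\ge|z|/(1+|z|)$. Hence $\|\ell_l\|_2^2\le8(1+\eta L)^2\,\mathbb ED_{\rm H}^2(\nu_l^\pi,\tilde\nu_l)$. Squaring the display and summing over $h$ proves (B.1).

*Proof of (B.2).* Define

$$M_h=\eta\Delta_h-\eta\mathbb E_hF_h=\mathbb E_h[\eta\Xi_h+N_h],\qquad A_h=\eta Z_h+\eta\mathbb E_h'\xi_h,\qquad Y_h=(e^{M_h}-1)_+.$$

Then $|A_h|\le3\eta L$ and $Y_h\le e^{2\eta L}$. Equation (B.3) reads $\ell_h=A_h+\gamma\mathbb E_h'M_{h+1}-M_h$. Since $\mathbb E_he^{\ell_h}=1$, Jensen's inequality gives

$$e^{M_h}=\mathbb E_h\exp(A_h+\gamma\mathbb E_h'M_{h+1})\le\mathbb E_h\big[e^{A_h}(1+Y_{h+1})\big].$$

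For $A$ and $Y$ in the ranges above, $e^A-1\le A+e^{3\eta L}A^2$ and

$$(e^A-1)Y\le Y/H+H(e^A-1)^2Y\le Y/H+He^{8\eta L}A^2.$$

As $\mathbb E_hA_h=\eta\mathbb E_h\xi_h$, we obtain

$$Y_h\le\eta\mathbb E_h|\xi_h|+2He^{8\eta L}\mathbb E_hA_h^2+(1+1/H)\mathbb E_hY_{h+1}.$$

Unroll this from $Y_{H+1}=0$, and use $\mathbb EN_h\le\mathbb EY_h+\eta\mathbb E|\Xi_h|$. This gives

$$\mathbb EN_h\le C\big(\eta\sqrt{H\mathcal R}+He^{8\eta L}\eta^2(\mathcal Z+\mathcal R)\big).$$

Finally, $\|\tilde\nu_h-\nu_h^\pi\|_1=2\mathbb E_h(1-e^{\ell_h})_+\le2\mathbb E_h|\ell_h|$. Bounding $\mathbb E|\ell_h|$ by (B.4) and summing over $h$ proves (B.2). ∎

### B.2 Proof of Theorem 5.1

Let $\mathbb E^t$ denote expectation over a fresh trajectory of $(\pi^t,\nu^{\pi^t})$. We use three published bounds.

- **Freedman's inequality** (Beygelzimer et al., 2011, Theorem 1). For a fixed number of martingale differences $X_i\le R$, with probability at least $1-\delta$,
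$$\sum_i X_i\le R^{-1}\sum_i\mathbb E[X_i^2\mid\mathcal F_{i-1}]+R\log(1/\delta).$$
- **Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemma 11). We have $\sum_{t\le T}\|\phi_h(x_h^t)\|^2_{(\Lambda_h^t)^{-1}}\le2d\log(1+T)$.
- **Uniform regression bound** (Jin et al., 2020, Lemma D.4). Let $\mathcal V$ be a class of functions on $\mathcal S$ bounded by $H$, with $\epsilon$-covering number $N_\epsilon$ in the supremum norm. With probability at least $1-\delta$, for all $t$ and $f\in\mathcal V$,
$$\Big\|\sum_{i<t}\phi_h(x_h^i)\big(f(s^i_{h+1})-P_hf(x_h^i)\big)\Big\|^2_{(\Lambda_h^t)^{-1}}\le4H^2\Big(\frac d2\log t+\log\frac{N_\epsilon}\delta\Big)+8t^2\epsilon^2.$$

The proof uses four events, each with failure probability at most $\delta/4$.

**Step 1. Uncertainty Quantification.** Let $\mathcal V_h$ consist of all functions $V_h(\cdot,m)$ and $W_h(\cdot,m)$ induced under some $\pi\in\Pi$ by

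$$Q_h(\cdot,m')=\mathrm{clip}_{[0,L_h]}\big(\langle\phi_h,w_{m'}\rangle-\|\phi_h\|_A\big),\qquad U_h(\cdot,m')\in\mathcal E_h,\quad 0\le U_h\le H,$$

where $\|w_{m'}\|_2\le2HT\sqrt d$ and $0\preceq A\preceq\beta_1I$. This class contains every value function considered by the algorithm, as well as the true value functions of all $\pi\in\Pi$.

For fixed $\pi$ and $m$, it has at most $2Kd+d^2$ real parameters. By (3.2) and $|\|\phi_h\|_A-\|\phi_h\|_{A'}|\le\|A-A'\|_F^{1/2}$, its log covering number at scale $1/T$ is at most $Cd_\Pi(\iota+\log C_1)$.

Let $\bar\theta\in\Theta$ be nearest to $\theta^*$ at each step. For large $C_1$, on the first event, for all $t,h$ and $f\in\mathcal V_{h+1}$,

$$|\hat P_h^tf-P_hf|\le\Gamma_h^t/2,\qquad|\hat u_h^t-u_h|\le\Gamma_h^t/2,\qquad|r_h^{\bar\theta}-r_h|\le\Gamma_h^t/2.\tag{B.5}$$

The first two bounds use that the ridge bias is at most $H\sqrt d\,\|\phi_h\|_{(\Lambda_h^t)^{-1}}$. The third uses $\Lambda_h^t\preceq TI$.

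On the second event, the elliptical potential bound and Freedman's inequality with $R=2$ give

$$\sum_{t,h}\mathbb E^t(\Gamma_h^t)^2\le G:=CdH\beta_1\iota.\tag{B.6}$$

**Step 2. The Confidence Set.** By (B.5), and because the clipping interval contains the true backup,

$$|\underline Q_h^{t,\theta}-r_h^\theta-\gamma P_h\underline V_{h+1}^{t,\theta}|\le2\Gamma_h^t\quad\forall\theta\in\Theta,\qquad-2\Gamma_h^t\le\underline Q_h^{t,\bar\theta}-r_h-\gamma P_h\underline V_{h+1}^{t,\bar\theta}\le0.\tag{B.7}$$

Let $S_h^t(\theta)=\sum_{i<t}\log(\nu_h^{\pi^i}/\underline\nu_h^{i,\theta})(b_h^i\mid y_h^i)$. It differs from $\mathcal L_h^t(\theta)$ by a term independent of $\theta$. Each prediction is fixed before its episode, so

$$\exp\Big(-\tfrac12S_h^t(\theta)+\sum_{i<t}\mathbb E^iD_{\rm H}^2(\nu_h^{\pi^i},\underline\nu_h^{i,\theta})\Big)$$

is a nonnegative supermartingale. By Ville's inequality and a union bound, on the third event,

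$$2\sum_{i<t}\mathbb E^iD_{\rm H}^2(\nu_h^{\pi^i},\underline\nu_h^{i,\theta})\le S_h^t(\theta)+\beta_2/2\qquad\forall\,\theta,h,t.\tag{B.8}$$

We next bound $S_h^t(\bar\theta)$. Fix an episode $i$ and put $\omega_h=\eta\,\pi_h^i(Q_h^{\pi^i}-\underline Q_h^{i,\bar\theta})$. By (B.7) and backward induction, $\omega_h\ge0$. Also,

$$0\le\eta(V_h^{\pi^i}-\underline V_h^{i,\bar\theta})=-\log\mathbb E_he^{-\omega_h}\le\mathbb E_h\omega_h.$$

Together with (B.7), this gives $\omega_h\le2\eta\,\mathbb E_h'\sum_{l\ge h}\Gamma_l^i$. Hence $\sum_i\mathbb E^i\omega_h^2\le4\eta^2HG$.

The $i$-th summand of $S_h^t(\bar\theta)$ equals $\omega_h+\log\mathbb E_he^{-\omega_h}$ and has absolute value at most $2\eta L$. Since $\omega_h\ge0$, its mean is at most $\mathbb E^i[\omega_h+e^{-\omega_h}-1]\le\mathbb E^i\omega_h^2/2$, and its second moment is at most $2\mathbb E^i\omega_h^2$. Apply Freedman's inequality with $R=1+4\eta L$. On the fourth event, for all $h,t$,

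$$S_h^t(\bar\theta)\le10\eta^2HG+(1+4\eta L)\log(4HT/\delta)\le\beta_2/2.$$

By (B.8), $S_h^t(\theta)\ge-\beta_2/2$ for every $\theta$. Therefore $\bar\theta\in\mathcal C^t$. Any $\theta\in\mathcal C^t$ has $S_h^t(\theta)\le3\beta_2/2$, so

$$\sum_{i<t}\mathbb E^iD_{\rm H}^2(\nu_h^{\pi^i},\underline\nu_h^{i,\theta})\le\beta_2\qquad\forall\theta\in\mathcal C^t,\ h\in[H].\tag{B.9}$$

**Step 3. Regret Decomposition via Optimism.** By (B.5), the tuple $(\pi,\bar\theta,Q^\pi,U^\pi)$ is feasible for every $\pi\in\Pi$. The optimal value $\tilde J^t$ of the program is thus at least $\max_\Pi J$.

Let $(\pi^t,\theta^t,\tilde Q^t,\tilde U^t)$ be the maximizer. Telescoping, as in the performance difference lemma of Chen et al. (2023), gives

$$\begin{aligned}\tilde J^t-J(\pi^t)&=\sum_h\mathbb E^t\big[\tilde U_h^t-u_h-P_h\tilde W^t_{h+1}\big]+\sum_h\mathbb E^t\big\langle\tilde\nu_h^t-\nu_h^{\pi^t},\pi_h^t\tilde U_h^t\big\rangle_{\mathcal B}\\&\le2\sum_h\mathbb E^t\Gamma_h^t+H\sum_h\mathbb E^t\|\tilde\nu_h^t-\nu_h^{\pi^t}\|_1.\end{aligned}\tag{B.10}$$

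Let $\mathcal Z_t,\mathcal R_t$ be the quantities of Lemma B.1 for $(\pi^t,\theta^t,\tilde Q^t)$. The constraints and (B.5) give $|\xi_h|\le2\Gamma_h^t$, so $\sum_t\mathcal R_t\le4G$.

**Step 4. Summing the Response Errors.** The variable $Z_h$ is linear in $\theta-\theta^*\in\mathbb R^{dH}$. Hence $\mathcal Z=\|\theta-\theta^*\|^2_{\Sigma^\pi}$ for a positive semidefinite matrix $\Sigma^\pi$ that does not depend on $\theta$. Because $\mathbb E_h'-\mathbb E_h$ is a projection, $\operatorname{tr}\Sigma^\pi\le H^2$ and $\mathcal Z\le HL^2$.

Let $\Omega_t=I+\sum_{i\le t}\Sigma^{\pi^i}$. Apply (B.1) to $(\pi^i,\theta^t,\underline Q^{i,\theta^t})$ for each $i<t$, and use (B.6), (B.7) and (B.9). Adding the terms for $I$ and for $i=t$ gives

$$\eta^2\|\theta^t-\theta^*\|^2_{\Omega_t}\le4\eta^2dH+\eta^2HL^2+CH^2\big((1+\eta L)^2H\beta_2+\eta^2G\big)\le B,$$

where $B=CH^3(1+\eta L)^2\beta_2$. By concavity of $\log\det$,

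$$\eta^2\sum_t\mathcal Z_t\le B\sum_t\operatorname{tr}(\Omega_t^{-1}\Sigma^{\pi^t})\le B\log\det\Omega_T\lesssim(1+\eta L)^4d^2H^8d_\Pi=:\bar Z.$$

Insert (B.2) into (B.10) and apply the Cauchy–Schwarz inequality. The regret against $\Pi$ is

$$\lesssim\sqrt{HTG}+H\sqrt{HT\bar Z}+\eta H^{5/2}\sqrt{TG}+H^3e^{8\eta L}(\bar Z+\eta^2G).$$

Since $G\lesssim dH^3d_\Pi$ and $(1+\eta L)^4\le Ce^{\eta L}$, the theorem follows. ∎

### B.3 Proof of Theorem 5.2

If $K<6d$, the claim follows from $\mathrm{Reg}(T)\le HT$. Otherwise take $n=\min\{T,\lfloor2^{K/(6d)}/2\rfloor\}$. Then $K_n\le K$ and $T/n\le1+4T2^{-K/(6d)}$.

Run Algorithm 1 on $\Pi_n$ using $K_n$ register values, so that $d_\Pi\lesssim Hd^2$. Adding $T$ times the error of Theorem 4.3 to the bound of Theorem 5.1 proves the claim. ∎

## C Proofs for Section 6

Put $\varrho=\tau/(\eta\gamma)\le1$ and $\mathrm{sig}(z)=1/(1+e^{-z})$. In both constructions the final transition goes to a fixed state.

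### C.1 Proof of Theorem 6.1

Let $\mathcal S=[M]\times\{\pm1\}$, $\mathcal A=\{0,1\}$ and $\mathcal B=\{\pm1\}$, with any fixed initial state. For a hidden vector $e\in\{\pm1\}^M$ and $\Delta=\frac13\min\{1,\sqrt{M/T}\}$, set

$$u_1=\mathbf 1\{b=1\},\quad r_1=0,\quad P_1\big((i,\sigma)\mid s,a,b\big)=\frac{1+b\sigma e_i\Delta}{2M},\quad u_2=0,\quad r_2=\varrho a.$$

The game is linear with features $(1,b)$ at step 1 and $(1,a)$ at step 2.

For a Markov policy $\pi$, put $v_i=\big(V_2^\pi(i,1)-V_2^\pi(i,-1)\big)/\varrho\in[-1,1]$. This vector does not depend on $e$, and $J(\pi)=\mathrm{sig}(\tau\Delta\langle e,v\rangle/M)$. The choice $v=e$ is attainable, and $\mathrm{sig}'\ge1/5$ on $[-1/3,1/3]$. Hence

$$J(\pi^*)-J(\pi)\ge\frac{\tau\Delta}{5M}\sum_i\mathbf 1\{\mathrm{sign}(v_i)\ne e_i\},$$

where $\mathrm{sign}(0)=1$.

Flipping $e_i$ moves the follower's first logit by at most $2\Delta/M$, which contributes at most $\Delta^2/(2M^2)$ to the KL divergence of an episode. The transition contributes $\frac\Delta M\log\frac{1+\Delta}{1-\Delta}$. Their sum is at most $3\Delta^2/M$, so the divergence over $T$ episodes is at most $1/3$.

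By Pinsker's inequality, for uniform $e$, each sign is wrong with probability at least $1/4$ in each episode. The average regret is therefore at least $\tau\Delta T/20$. ∎

### C.2 Proof of Theorem 6.2

**Step 1. Construction.** Set

$$D=\lfloor d/2\rfloor-1\ge d/5,\qquad k=\lceil2K/D\rceil,\qquad N=Dk\ge2K,\qquad\kappa=\frac1{6N^3\,256^k}.$$

Both action sets are $\{0,1\}$. There are three kinds of states.

- The *levels* $i\in[N]$ are divided into $D$ consecutive blocks of size $k$. Level $i$ lies in block $j(i)=\lceil i/k\rceil$. The initial state is a uniform level.
- For each *threshold* $z\in\{\frac32,\frac52,\dots,N-\frac12\}$ there is a pool of $2DM$ states, with $M$ chosen in Step 5. Each pool has a hidden partition into classes $\mathcal S(z,j,\sigma)$ of size $M$, indexed by $j\in[D]$ and $\sigma=\pm1$.
- There is a null state $\bot$.

Let $z_j$ be $z$ clipped to $[(j-1)k+\frac12,\,jk+\frac12]$, and define the weights

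$$c(i,z,\sigma)=16^{\sigma(i-z_{j(i)})},\qquad c(i,z)=c(i,z,1)+c(i,z,-1)\in[4,16^k].$$

At step 1 in level $i$, the rewards are $r_1=0$ and $u_1=bi/N$. If $b=0$, the next state is $\bot$. If $b=1$, it is uniform in $\mathcal S(z,j(i),\sigma)$ with probability $\kappa c(i,z,\sigma)$ for each $(z,\sigma)$, and otherwise it is $\bot$. The probability of entering a pool is at most $\bar\kappa=\kappa N16^k\le1$. From any other state, step 1 gives zero rewards and leads to $\bot$.

At step 2 in pool $z$, the rewards are $r_2=\varrho a$ and $u_2=1-\tau az/(2N)$. Outside the pools, $r_2=0$ and $u_2=1$.

At step 1, take the constant feature together with $bi$ and $b\,\mathbf 1\{j(i)=j\}16^{\sigma i}$ for all $j,\sigma$, extended by zero outside the levels. These are $2D+2\le d$ features. At step 2, take the constant together with $a$ and $az$, extended by zero outside the pools. The game is linear, and neither the features nor the rewards depend on the partition.

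**Step 2. Linearizing the Leader's Value.** Fix a $K$-policy $\pi$. Let $p(s,m)$ be the probability that $a_2=1$ at $(s,m)$ under the follower's response. It does not depend on the partition. Let $p(z,j,\sigma,m)$ be its average over the class $\mathcal S(z,j,\sigma)$, and $p(z,m)$ its average over pool $z$.

Let $\mu_i$ be the law of $m_2$ after level $i$ and $b=1$. Define

$$q_{i,z}=\sum_{m,\sigma}\mu_i(m)\,c(i,z,\sigma)\,p(z,j(i),\sigma,m),\qquad F(\pi)=\sum_{i,z}q_{i,z}(i-z).$$

By convexity of log-sum-exp, $0\le V_2^\pi(s,m)\le\varrho\,p(s,m)$ in the pools. The upper bound is an equality if the prescription ignores $b$. At level $i$, the follower therefore plays $b=1$ with probability $\mathrm{sig}(\ell_i)$, where

$$0\le\ell_i\le\tau\kappa\sum_zq_{i,z}\le\tau\bar\kappa.$$

The leader's value at level $i$ is

$$1+\mathrm{sig}(\ell_i)\Big(\frac iN-\frac{\tau\kappa}{2N}\sum_zq_{i,z}\,z\Big).$$

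Let $J_0=1+\sum_i i/(2N^2)$. For $\ell\ge0$ we have $\frac12\le\mathrm{sig}(\ell)\le\frac12+\frac\ell4$, so

$$J(\pi)\le J_0+\frac{\tau\kappa}{4N^2}F(\pi).\tag{C.1}$$

If the step-2 prescriptions ignore $b$, then $\ell_i=\tau\kappa\sum_zq_{i,z}$. Using also $\mathrm{sig}(\ell)\ge\frac12+\frac\ell4-\frac{\ell^2}8$, we get

$$J(\pi)\ge J_0+\frac{\tau\kappa}{4N^2}F(\pi)-\frac{\tau\bar\kappa^2}4.\tag{C.2}$$

Put $F_{\max}=\sum_{i,z}c(i,z)(i-z)_+$.

**Step 3. A Good Markov Policy.** Define $\pi^\dagger$ on the class $\mathcal S(z,j,\sigma)$ as follows. If all levels of block $j$ exceed $z$, play $a=1$. If all are below $z$, play $a=0$. Otherwise play $a=\mathbf 1\{\sigma=1\}$.

Only the last case loses anything relative to $F_{\max}$. There $z_j=z$, and the class on which the decision is wrong for level $i$ has weight $16^{-|i-z|}$. Hence

$$F_{\max}-F(\pi^\dagger)\le2N\sum_{l\ge0}\big(l+\tfrac12\big)16^{-l-1/2}\le N/3.\tag{C.3}$$

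**Step 4. Policies That Ignore the Partition.** Let $\epsilon=1/(3N^216^k)$. Call $\pi$ *blind* if

$$|p(z,j,\sigma,m)-p(z,m)|\le\epsilon\qquad\text{for all }z,j,\sigma,m.$$

For a blind policy, replacing class averages by pool averages changes $F$ by at most $\epsilon N^316^k=N/3$. The resulting expression is linear in each $\mu_i$, so it is largest when each $\mu_i$ is a point mass at some $m(i)$. Its shortfall from $F_{\max}$ is then

$$\sum_{i,z}c(i,z)\big[(i-z)_+-p(z,m(i))(i-z)\big],$$

and every term is nonnegative.

At least $N-K$ levels $i$ share their register value with some higher level $i'$. For such a pair, take $z=i+\frac12$ and $p=p(z,m(i))$. Since all weights $c(\cdot,z)$ are at least 4, the terms $(i,z)$ and $(i',z)$ sum to at least $2p+2(1-p)=2$. Different levels $i$ use different thresholds, so the shortfall is at least $2(N-K)\ge N$.

Thus every blind policy has $F(\pi)\le F_{\max}-2N/3$. By (C.1)–(C.3),

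$$J(\pi^*)-J(\pi)\ge\frac{\tau\kappa}{12N}-\frac{\tau\bar\kappa^2}4=\frac\tau{144N^4\,256^k}\ge\frac{\tau\,2^{-120K/d}}{2304\,d^4}.\tag{C.4}$$

The last step uses $N\le(d/2)2^{k-1}$ and $k-1\le10K/d$.

**Step 5. Every Announced Policy Is Blind.** Draw the partitions uniformly at random. The follower knows them and his actions may reveal information about them, so we take a union bound over all possible observations.

Fix the algorithm's random seed. An episode has at most $O=16K^2|\mathcal S|^2$ outcomes, since the rewards are known functions of the states and actions. The announced policies therefore belong to a list of at most $O^T$ policies, and this list does not depend on the partition.

By Hoeffding (1963, Theorems 1 and 4), the mean of $M$ numbers sampled without replacement from a population in $[0,1]$ is within $\epsilon$ of the population mean, except with probability $2e^{-2M\epsilon^2}$. So all listed policies are blind, except with probability at most

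$$4DNK\,O^Te^{-2M\epsilon^2}.$$

Since $|\mathcal S|\le2DNM+N+1$, this is below $\delta$ for large $M$. Averaging over the seed, there is a fixed partition for which all announced policies are blind with probability at least $1-\delta$. In that game, (C.4) proves the theorem. ∎
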